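# Using the Radius and the Third Dimension to Shatter Points with Inflated Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

An inflated polynomial is the set of points within distance $r$ of the graph of a polynomial. Watkins and Phillips stated that in the Euclidean plane, those of degree $p$ have VC dimension $\Theta(p)$. We study how far such a bound extends. For every planar norm and every finite set $R$ of allowed radii, the VC dimension is $O(p+\log|R|)$. We construct one smooth norm for which this is tight for all $R$ and all $p\ge2$. In this norm, inflated parabolas have infinite VC dimension whenever infinitely many radii are allowed. In $\mathbb R^3$, for every norm and a single radius, inflated polynomial curves have VC dimension $\Omega(p\log p)$ and inflated polynomial surfaces have VC dimension $\Omega(p^2\log p)$. Both bounds are tight for the Euclidean norm.

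## 1 Introduction

This paper asks when thickening the graph of a polynomial makes it harder to learn. The regions below polynomial graphs have VC dimension equal to the number of coefficients. Neighborhoods of these graphs have only one more parameter, the radius, so one might expect about the same VC dimension. We show that this holds in the plane when the radius is known. It can fail completely when the radius is unknown, and it fails in every norm in three dimensions.

**Inflated polynomials.** Watkins and Phillips [16] studied Euclidean neighborhoods of graphs of $d$-variate polynomials of degree $p$. They gave the lower bound $\binom{d+p}{p}$, the upper bound $O(dp^{O(d)})$, and the bound $\Theta(p)$ for $d=1$. Their work suggests two questions.

First, how much can the radius contribute? Their lower bound does not use it, and they remark that a parameter acting on the whole curve at once should add little. They also suggest a linear bound when the disk is replaced by a square. It is natural to expect one for every planar norm, since the balls of any such norm, with all centers and all radii, have VC dimension at most 3 [12].

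Second, does the number of coefficients give the right order in three dimensions? This is where their motivating example, the region affected by a drone on a polynomial path, naturally lives. It is also the first dimension in which their bounds differ.

**Results and techniques.** Our first result says that the radius can contribute every bit needed to specify it.

**Theorem 1** *Consider graphs of univariate polynomials of degree at most $p$, inflated in a planar norm by radii from a nonempty set $R\subseteq(0,\infty)$.*

*(a) For every norm, every $p\ge1$ and every finite $R$, the VC dimension is $O(p+\log|R|)$, with an absolute constant.*

*(b) There is a norm, whose unit circle is $C^\infty$ with positive curvature, such that for every $p\ge2$ the VC dimension is $\Theta(p+\log|R|)$ for every finite $R$ and is infinite for every infinite $R$. Such norms exist arbitrarily close to any given norm.*

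We let the parabola change with the radius so that the upper boundary of the inflated region almost stands still. The points of the unit circle that determine this boundary nevertheless move, and they pass over a list of subsets that we have written there.

Our second result needs neither a special norm nor a varying radius.

**Theorem 2** *For every norm on $\mathbb R^3$ and every fixed radius, inflated polynomial curves of degree $p\ge2$ have VC dimension $\Omega(p\log p)$, and inflated graphs of bivariate polynomials of degree $p\ge2$ have VC dimension $\Omega(p^2\log p)$. For every fixed semialgebraic norm, including the Euclidean norm, both bounds are tight, even if all radii are allowed.*

Both lower bounds come from one arrangement of parabolas in parallel planes, which simulates a switching network. Section 4 applies our results to the spline trajectories of [16].

## 2 Background, Definitions, and Prior Work

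**Norms and inflation.** We identify a norm with its closed unit ball $K$, and measure closeness of norms by Hausdorff distance. We call $K$ *smooth* if its boundary is $C^\infty$ with positive curvature. The *inflation* of a closed set $A$ by radius $r$ is the Minkowski sum $A\oplus rK$. Since $K=-K$, a point $w$ lies in it exactly when $w+rK$ meets $A$.

Let $P,Q$ range over real polynomials of degree at most $p$, and let $r$ range over $R$. We consider three families.

- $\mathcal M_p(K,R)$ consists of the inflations of plane graphs $\{(x,P(x))\}$.
- $\mathcal C_p(K,R)$ consists of the inflations of space curves $\{(P(y),y,Q(y))\}$.
- $\mathcal S_p(K,R)$ consists of the inflations of surfaces $\{(x,y,P(x,y))\}$.

For continuous $f:\mathbb R\to\mathbb R$, let $\Gamma_f$ be its graph, and let $E_f^-$ and $E_f^+$ be the closed regions below and above it. Since $K$ is connected,
$$\Gamma_f\oplus rK=(E_f^-\oplus rK)\cap(E_f^+\oplus rK).\tag{1}$$

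**VC dimension.** A family *shatters* a finite set $W$ if its members cut out every subset of $W$. Its *VC dimension* is the supremum of the sizes of shattered sets. By Sauer's lemma, a family of VC dimension at most $k$ cuts out at most $(e\nu/k)^k$ subsets of $\nu\ge k$ points [1]. Logarithms have base 2, and $[\nu]=\{1,\dots,\nu\}$.

### 2.1 Sample Complexity

Suppose $\varepsilon$ and $\delta$ are below a small absolute constant. Agnostically learning a family of VC dimension $\nu\ge1$, to excess error $\varepsilon$ with probability $1-\delta$, takes $\Theta(\frac1{\varepsilon^2}(\nu+\log\frac1\delta))$ samples [1]. If $\nu$ is infinite, no finite number suffices.

### 2.2 Methods of Bounding VC Dimension

**Counting cells.** We use the following standard form of the argument of Goldberg and Jerrum [10].

**Lemma 3** *Suppose ranges are indexed by $a\in\mathbb R^N$, and membership of a point $w$ is expressed by $\exists t\in\mathbb R^d\ \Phi_w(a,t)$. Suppose $\Phi_w$ is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $\Delta$, where $\Delta\ge2$. For fixed $d$, the VC dimension is $O(N\log(s\Delta))$.*

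**Proof.** Apply the projection step of cylindrical algebraic decomposition $d$ times [4, 2]. This gives $(s\Delta)^{O(1)}$ polynomials in $a$, of degree $\Delta^{O(1)}$, such that membership of $w$ is constant on every connected component of each of their sign conditions. The sign conditions of $m\ge N$ polynomials of degree at most $D$ in $N$ variables have $(O(mD/N))^N$ components in total [14]. So shattering $\nu\ge N$ points requires $2^{\nu/N}\le(s\Delta)^{O(1)}\nu/N$, which gives the bound. □

The circuit bound used in [16] is proportional to the number of *parameters* [1, Theorem 8.4], but it is applied there with the number of variables of the polynomial. This does not affect a bound of the form $p^{O(d)}$. It does leave a gap in the proof of the planar $O(p)$ bound, so we do not rely on that bound.

**Infinite VC dimension.** Inflation can make the VC dimension of a specially designed family infinite [6, 11, 9]. It cannot do so for halfspaces in any norm [6], or when the family and the norm are both definable using arithmetic and exponentiation [9]. Naszódi and Taschuk [12] constructed a convex body in $\mathbb R^3$ whose translates have infinite VC dimension; see also [3]. We borrow their idea of recording subsets on the boundary of a convex body. In the plane, translates and dilates of the body cannot read such a record, so a different mechanism is needed.

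**Logarithmic factors.** Csikós, Mustafa and Kupavskii [5] showed that unions of $k$ halfspaces have VC dimension $\Omega(k\log k)$ in dimension at least 4. In dimension at most 3 it is $O(k)$. Their result also gives lower bounds for metric balls around polygonal curves in dimension at least 4 [7]. The set system behind our three-dimensional construction is the dyadic rectangle system of Pach and Tardos [13], from which that line of work descends. Our contribution is to realize it with polynomial graphs in $\mathbb R^3$, for every norm.

## 3 New VC Dimension Bounds

We first prove the upper and lower bounds in the plane, and then move to space.

### 3.1 Upper Bound in the Plane

Say that a function has *at most $k$ sign changes* if it does not take strictly alternating signs on any increasing sequence of $k+2$ points.

**Lemma 4** *Let $k\ge1$, and let $\mathcal F$ be a family of continuous functions on $\mathbb R$ whose pairwise differences have at most $k$ sign changes. Let $K$ be any planar norm and let $R$ be finite. If the sets $\Gamma_f\oplus rK$, with $f\in\mathcal F$ and $r\in R$, shatter $\nu\ge k+1$ points, then*
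$$2^\nu\le|R|\left(\frac{e\nu}{k+1}\right)^{2(k+1)}.$$
*In particular, $\nu=O(k+\log|R|)$.*

**Proof.** We show that for fixed $r$, the sets $E_f^-\oplus rK$ have VC dimension at most $k+1$. By symmetry, so do the sets $E_f^+\oplus rK$. The inequality then follows from (1) and Sauer's lemma by summing over $r\in R$.

Let $\ell(t)=\min\{y:(t,y)\in rK\}$, with value $+\infty$ if there is no such $y$. This function is convex. A point $(a,b)$ lies in $E_f^-\oplus rK$ exactly when $f(t)\ge b+\ell(t-a)$ for some $t$.

Suppose $k+2$ points $(a_j,b_j)$ are shattered. The ranges are closed downward, so the $a_j$ are distinct, and we may assume $a_1<\dots<a_{k+2}$. Put $\ell_j(t)=b_j+\ell(t-a_j)$. Let $f$ cut out the points of odd index, and $g$ those of even index. For each odd $j$ there is a $t_j$ with
$$g(t_j)<\ell_j(t_j)\le f(t_j)<\ell_{j\pm1}(t_j),$$
where indices out of range are ignored. For even $j$ the same holds with $f$ and $g$ exchanged. Thus $f-g$ alternates in sign on $t_1,\dots,t_{k+2}$.

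Adding $\ell_j(t_j)<\ell_{j+1}(t_j)$ and $\ell_{j+1}(t_{j+1})<\ell_j(t_{j+1})$, whose left sides are finite, gives
$$\ell(t_j-a_j)+\ell(t_{j+1}-a_{j+1})<\ell(t_j-a_{j+1})+\ell(t_{j+1}-a_j).$$
If $t_{j+1}\le t_j$, the two arguments on the right lie between the two on the left and have the same sum, contradicting convexity. So the $t_j$ increase, and $f-g$ has too many sign changes. □

Taking $k=p$ proves Theorem 1(a).

### 3.2 Lower Bound in the Plane via the Radius

**Theorem 5** *Arbitrarily close to any planar norm there is a smooth norm $K$ with the following property. For every $\nu\ge1$ and every set $R$ of at least $2^\nu$ radii, $\mathcal M_2(K,R)$ shatters $\nu$ points.*

**Proof.** *Describing the norm.* We describe $K$ by its support function written in terms of slope,
$$h(s)=\max\{y-sx:(x,y)\in K\}.$$
If $K$ is smooth, then $h$ is $C^\infty$ and $h''>0$. Conversely, suppose we alter such an $h$ on a bounded interval and keep these two properties. The result again describes a smooth norm. Indeed, $|v|\,h(-u/v)$ agrees with the old support function near $v=0$, and elsewhere it is even, homogeneous and $C^\infty$, with positive semidefinite Hessian of rank one (see [15, Section 2.5]).

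Approximate the given norm by a smooth one, described by $h_0$. Let $T$ be the Taylor polynomial of degree 2 of $h_0$ at $0$. Fix a $C^\infty$ function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\chi(s/\rho)(T(s)-h_0(s))$ has $C^2$ norm $O(\rho)$. After adding it to $h_0$ for small $\rho$, we may assume that $h_0=T$ on a bounded open interval $I$. Let $K_0$ be the corresponding norm.

*Tasks.* A *task* consists of an integer $\nu\ge1$ and pairwise disjoint closed intervals $J_S\subset(0,\infty)$ with rational endpoints, one for each $S\subseteq[\nu]$. There are countably many tasks. Number them $1,2,\dots$, and assign them disjoint open subintervals $I_1,I_2,\dots$ of $I$.

For task $i$ we will choose a $C^\infty$ function $g_i$, supported in $I_i$, whose derivatives of orders $0,\dots,i+1$ are at most $\epsilon2^{-i}$ in absolute value. Then
$$h=h_0+\sum_i g_i$$
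is $C^\infty$. For small $\epsilon$ it satisfies $h''>0$ and $h\ge h_0/2$. So it describes a smooth norm $K\supseteq\frac12K_0$, as close to $K_0$ as we like.

*Recording one task.* Fix task $i$. Choose $\Lambda$ larger than every endpoint of the $J_S$, and put $\kappa=\Lambda T''>0$. For $j\in[\nu]$, choose a $C^\infty$ function $\psi_j$, compactly supported in $(0,\Lambda)$, with
$$\psi_j=+1\text{ on }J_S\text{ if }j\in S,\qquad \psi_j=-1\text{ on }J_S\text{ if }j\notin S.$$
Choose $s_1,\dots,s_\nu$ and $\delta>0$ so that the intervals $[s_j-2\delta,s_j+2\delta]$ are disjoint and lie in $I_i$. Let $g_i$ vanish outside these intervals, and for $|\sigma|\le2\delta$ set
$$g_i(s_j+\sigma)=-\beta\sigma\,\chi(\sigma/\delta)+\eta\,\psi_j(\kappa\sigma/\beta).$$
First choose $\beta>0$ so small that $\beta\Lambda/\kappa<\delta$ and the first term obeys half of the required derivative bounds. Then choose $\eta>0$ so small that the second term does too, and that $(0,2\eta)\in K_0$. This completes the definition of $K$, which does not depend on $R$.

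*Reading the record.* Take distinct radii $r_S\in R$, one for each $S\subseteq[\nu]$. Choose a task with $r_S$ in the interior of $J_S$ for every $S$, and use its notation. We will shatter the points $w_j=(a_j,b_j)$, where
$$a_j=-\Lambda T'(s_j),\qquad b_j=s_ja_j+\Lambda T(s_j).$$

Fix $S$, write $r=r_S$, and define
$$A(s)=(\Lambda-r)T(s)+\frac{r^2\beta^2}{2\kappa},\qquad P(x)=\min_s\,\big(sx+A(s)\big).$$
Since $A$ is a strictly convex quadratic, $P$ is a concave quadratic with $\max_x(P(x)-sx)=A(s)$. Support functions add under Minkowski sums. Hence the closed convex set $E_P^-\oplus rK$ is the region on or below the graph of
$$U(a)=\min_s\,\big(sa+A(s)+rh(s)\big).\tag{2}$$

So $U(a_j)-b_j$ is the minimum of the convex function
$$F_j(s)=sa_j+A(s)+rh(s)-b_j.$$
Put $s=s_j+\sigma$, where $\sigma=\beta\tau/\kappa$ and $0<\tau<\Lambda$. There we have $h=T+g_i$ and $\chi(\sigma/\delta)=1$. Also $sa_j+\Lambda T(s)-b_j=\kappa\sigma^2/2$. Therefore
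$$F_j(s)=\frac{\kappa\sigma^2}{2}-r\beta\sigma+\frac{r^2\beta^2}{2\kappa}+r\eta\,\psi_j(\tau)
=\frac{\beta^2}{2\kappa}(\tau-r)^2+r\eta\,\psi_j(\tau).$$
The function $\psi_j$ is constant near $r$, so $\tau=r$ is a local minimum. By convexity it is a global minimum. Thus
$$U(a_j)-b_j=\begin{cases}+r\eta&\text{if }j\in S,\\-r\eta&\text{if }j\notin S.\end{cases}\tag{3}$$

Hence $w_j\in E_P^-\oplus rK$ exactly when $j\in S$. Finally, $(0,\eta)\in K$ gives $U\ge P+r\eta$. With (3), this shows that every $w_j$ lies in $E_P^+$. By (1), the inflated parabola $\Gamma_P\oplus rK$ cuts out exactly $\{w_j:j\in S\}$. □

The interpolation argument of [16] gives the lower bound $p+1$ for every norm and every single radius. Prescribe the values 0 or 1 at $x=0,\dots,p$. The points $(0,0),\dots,(p,0)$ are then shattered at one sufficiently small radius, and scaling the plane changes that radius to any other. Together with Theorem 5 and Lemma 4, this proves Theorem 1(b).

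**Comment on tightness.** For the norm of Theorem 5 and fixed $p\ge2$, the inequality in Lemma 4 shows that the VC dimension is $(1+o(1))\log|R|$ as $|R|\to\infty$.

Degree 2 cannot be lowered, since inflated lines are strips. Smoothness cannot be strengthened to analyticity. A body with real analytic boundary is definable in the o-minimal structure $\mathbb R_{\rm an}$, and definable families have finite VC dimension [8].

### 3.3 Lower Bounds in Space

We begin with a way to test, using one quadratic, whether a binary string is a prefix of another.

**Lemma 6** *Let $t\ge1$ and $L\ge4$. There are numbers $x_\mu,z_\mu$, indexed by the nonempty binary strings $\mu$ of length at most $t$, and quadratics $f_v$, indexed by $v\in\{0,1\}^t$, such that*
$$f_v(x_\mu)-z_\mu\in[0,2/L]\ \text{ if $\mu$ is a prefix of $v$},\qquad f_v(x_\mu)-z_\mu\ge L\ \text{ otherwise.}$$

**Proof.** List the strings lexicographically, with each string before its extensions. If $\mu$ is the $i$th string, let $x_\mu=L^{4^i}$. Say that $\alpha$ is *left of* $\mu$ if it precedes $\mu$ and is not a prefix of $\mu$. This is the left-to-right order on disjoint dyadic intervals, so it is transitive. Put
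$$s_\mu=\sum_{\alpha\text{ left of }\mu}\frac L{x_\alpha}\in[0,1],\qquad z_\mu=s_\mu x_\mu,\qquad f_v(x)=s_vx+\frac{x^2}{x_v^3}.$$
Then $f_v(x_\mu)-z_\mu=(s_v-s_\mu)x_\mu+x_\mu^2/x_v^3$. There are three cases.

If $\mu$ is a prefix of $v$, then every string left of $\mu$ is left of $v$. The other strings left of $v$ are proper extensions of $\mu$. So $0\le s_v-s_\mu\le2L/x_\mu^4$. Also $x_\mu\le x_v$. Both terms therefore lie in $[0,1/L]$.

If $\mu$ is left of $v$, transitivity gives $s_v-s_\mu\ge L/x_\mu$, so the sum is at least $L$.

Otherwise $\mu$ comes after $v$. Then $x_\mu\ge x_v^4$, and the sum is at least $-x_\mu+x_\mu x_v\ge L$. □

Now fix a norm $K$ on $\mathbb R^3$. By rescaling it we may take the radius to be 1. Let
$$K^\downarrow=K\oplus\{(0,0,z):z\le0\}.$$
We use the next lemma with $K$ for curves and with $K^\downarrow$ for surfaces.

**Lemma 7** *Let $C$ be $K$ or $K^\downarrow$, and let $k=2^t\ge2$. There are $k$ distinct numbers $y_u$ and a set $W\subset\mathbb R^3$ of $\frac12k\log k$ points with the following property. For every $S\subseteq W$ there are quadratics $q_u$ such that the union of the parabolas*
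$$\{(x,y_u,q_u(x)):x\in\mathbb R\}$$
*meets $w+\operatorname{int}C$ for each $w\in S$, and misses $w+C$ for each $w\in W\setminus S$.*

**Proof.** We index the parabolas by $u\in\{0,1\}^t$. Each will be assigned a second string $v$. A point of $W$ will test a suffix of $u$ and a prefix of $v$.

*Testing a suffix.* Let $B$ be the projection of $C$ to the $(y,z)$-plane. It is closed and convex, and its interior is the projection of $\operatorname{int}C$. For every $\gamma$, the function $z-\gamma y$ has compact superlevel sets on $B$. For all but countably many $\gamma$ it has a unique maximizer, since the boundary of $B$ contains only countably many maximal segments. Fix such a $\gamma$.

Consider the chords of $B$ of slope $\gamma$ just below this maximizer. Their relative interiors lie in $\operatorname{int}B$. Their lengths vary continuously and tend to zero, so every sufficiently small positive length occurs.

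Put $y_u=\delta\sum_i2^iu_i$ and $c_u=(y_u,\gamma y_u)$, with $\delta>0$ small. The points $c_u$ lie on a short segment of slope $\gamma$, and those for which $u$ has a given suffix $\omega$ are consecutive. By translating a chord of suitable length, we obtain a point $o_\omega\in\mathbb R^2$ such that
$$c_u\in o_\omega+\operatorname{int}B\ \text{ if $\omega$ is a suffix of $u$},\qquad c_u\notin o_\omega+B\ \text{ otherwise.}$$
There are finitely many such relations. Choose $L\ge4$ so large that raising any $c_u$ by at most $2/L$ preserves all of them, while raising it by at least $L$ puts it outside every $o_\omega+B$.

*Testing a prefix as well.* Apply Lemma 6 with this $L$. The point $c_u+(0,f_v(x_\mu)-z_\mu)$ lies in $o_\omega+\operatorname{int}B$ if
$$\omega\text{ is a suffix of }u\quad\text{and}\quad\mu\text{ is a prefix of }v.\tag{4}$$
Otherwise it lies outside $o_\omega+B$. For large $\lambda$, define
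$$w_{\mu,\omega}=\big(\lambda x_\mu,\ o_\omega+(0,z_\mu)\big)\in\mathbb R^3,\qquad q_{u,v}(x)=\gamma y_u+f_v(x/\lambda).$$
On $w_{\mu,\omega}+C$, the difference $x-\lambda x_\mu$ is bounded independently of $\lambda$. On this range, $q_{u,v}(x)$ tends uniformly to $\gamma y_u+f_v(x_\mu)$ as $\lambda\to\infty$.

So for large $\lambda$, the parabola $\{(x,y_u,q_{u,v}(x))\}$ meets $w_{\mu,\omega}+\operatorname{int}C$ if (4) holds, and misses $w_{\mu,\omega}+C$ otherwise. One $\lambda$ works for all $u,v,\mu,\omega$.

*Choosing the strings $v$.* For $i\in[t]$, $a\in\{0,1\}^{i-1}$ and $b\in\{0,1\}^{t-i}$, let $w(i,a,b)$ be the point $w_{\mu,\omega}$ with $\mu=a1$ and $\omega=0b$. These $t2^{t-1}$ points form $W$. Let $\xi(i,a,b)\in\{0,1\}$ be any desired labels. For each $u$, define $v=v(u)$ one bit at a time by
$$v_i=u_i+\xi(i,\ v_1\cdots v_{i-1},\ u_{i+1}\cdots u_t)\pmod 2.$$
This routes $u$ through a butterfly network whose switches are set by $\xi$. Put $q_u=q_{u,v(u)}$.

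Each step flips or keeps one coordinate according to the other coordinates, so each step is a bijection of $\{0,1\}^t$. Hence $u\mapsto v_1\cdots v_{i-1}u_i\cdots u_t$ is a bijection for every $i$. Given $(i,a,b)$, there is thus exactly one $u$ that has suffix $0b$ and for which $v(u)$ has prefix $a$. For this $u$ we have $v_i=\xi(i,a,b)$.

So some pair $(u,v(u))$ satisfies (4) at $w(i,a,b)$ exactly when $\xi(i,a,b)=1$. All labelings occur, which also shows that the points are distinct. □

It remains to trace all these parabolas with a single polynomial curve or surface. Let $\pi(y)=\prod_u(y-y_u)$, and let $e_u(y)$ be the Lagrange basis polynomials for the nodes $y_u$.

**Theorem 8** *For every norm $K$ on $\mathbb R^3$ and every $k=2^t\ge2$, the VC dimension of $\mathcal C_{3k}(K,\{1\})$ is at least $\frac12k\log k$.*

**Proof.** Apply Lemma 7 with $C=K$, and fix $S\subseteq W$. Put $H(x,y)=\sum_uq_u(x)e_u(y)$, and consider the curve
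$$y\mapsto\big(\theta\pi(y),\ y,\ H(\theta\pi(y),y)\big).\tag{5}$$
Its degree is at most $3k-1$. Let $\theta\to\infty$.

The roots of $\pi$ are simple. So for each fixed $x$ and $u$, the equation $\theta\pi(y)=x$ has a solution tending to $y_u$. Every point of the parabolas is therefore a limit of points of (5). Hence (5) eventually meets $w+K$ for each $w\in S$.

Conversely, any limit of points of (5) satisfies $\pi(y)=0$ and $z=H(x,y)$, so it lies on one of the parabolas. By compactness, (5) eventually misses $w+K$ for each $w\notin S$. □

A surface of comparable degree can carry $k$ independent copies of the construction.

**Theorem 9** *For every norm $K$ on $\mathbb R^3$ and every $k=2^t\ge2$, the VC dimension of $\mathcal S_{4k}(K,\{1\})$ is at least $\frac12k^2\log k$.*

**Proof.** Apply Lemma 7 with $C=K^\downarrow$. For large $D$, let $W'$ be the union of the $k$ disjoint copies $W+(iD,0,0)$, $i\in[k]$. A set $S\subseteq W'$ gives a subset of $W$ for each $i$, and hence quadratics $q_{u,i}$. Let $\ell_1,\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $1,\dots,k$, and put
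$$H(x,y)=\sum_u\sum_{i=1}^k q_{u,i}(x-iD)\,\ell_i(x/D)^3\,e_u(y).$$

Evaluate $H$ at $(jD+x,y_u)$ with $x$ bounded. Each term with $i\ne j$ is $O(D^2)\cdot O(D^{-3})$. So $H(jD+x,y_u)\to q_{u,j}(x)$ uniformly for bounded $x$ as $D\to\infty$. There are finitely many labelings, so we can fix one $D$ such that the following holds for every $S$. The union of the curves $\{(x,y_u,H(x,y_u))\}$ meets $w+\operatorname{int}K^\downarrow$ for $w\in S$, and misses $w+K^\downarrow$ for $w\in W'\setminus S$.

Now put
$$P(x,y)=H(x,y)+\theta\,\pi(y)^2.$$
Its degree is at most $4k$. We claim that its inflated graph cuts out $S$ for large $\theta$.

Let $w\in S$. There is a point $(x,y_u,z)\in w+\operatorname{int}K$ with $z\ge H(x,y_u)$. Choose $\epsilon>0$ so that $(x,y_u+\epsilon,z)\in w+K$ and $\pi(y_u+\epsilon)\ne0$. For large $\theta$,
$$P(x,y_u)\le z<P(x,y_u+\epsilon).$$
So the graph of $P$ meets the segment between these two points, and hence meets $w+K$.

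Let $w\in W'\setminus S$. On the compact set $w+K$, the function $H(x,y)-z$ is positive wherever $\pi(y)=0$. For large $\theta$, the function $P(x,y)-z$ is therefore positive on all of $w+K$, and the graph misses this set. □

Taking $k$ as large as the degree allows proves the lower bounds in Theorem 2; bounded $p$ only affects the constants. For a fixed semialgebraic norm, membership is an existential statement in one or two variables about $O(1)$ polynomials of degree $O(p)$. Including the radius, there are $O(p)$ parameters for curves and $O(p^2)$ for surfaces. Lemma 3 gives the matching upper bounds.

**Comment on tightness.** The proof of Theorem 9 extends to any fixed number $d\ge2$ of variables. Apply Lemma 7 to the projection of $K$ to the coordinates $(x_1,y,z)$. Place the copies at the points $Di$ with $i\in[k]^{d-1}$, and replace $\ell_i(x/D)^3$ by $\prod_j\ell_{i_j}(x_j/D)^3$. The degree is $O(dk)$, and $\frac12k^d\log k$ points are shattered. With Lemma 3, this shows that for every fixed $d\ge2$, the Euclidean VC dimension that [16] places between $\Omega(p^d)$ and $p^{O(d)}$ is $\Theta(p^d\log p)$.

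## 4 Application in Learning Trajectories

Watkins and Phillips consider learning the region within a given distance of a spline trajectory. For $n$ pieces of degree $p$ in the plane, they give the VC bound $O(np\log n)$ [16, Theorem 8]. Here a *spline* is a continuous, piecewise polynomial map on $\mathbb R$, with at most $n$ pieces of degree at most $p$ and with free knots. Its graph lies in the plane if it takes values in $\mathbb R$, and in space if it takes values in $\mathbb R^2$.

**Theorem 10** *Fix a radius. For every planar norm and all $n,p\ge1$, inflated graphs of splines in the plane have VC dimension $\Theta(np)$. For the Euclidean norm, $n\ge1$ and $p\ge6$, inflated graphs of splines in space have VC dimension $\Theta(np\log(np))$.*

**Proof.** The difference of two real-valued splines has at most $2n-1$ pieces. Each piece contains at most $p+1$ points of an alternating sequence, so Lemma 4 gives $O(np)$. With knots at multiples of $p$, the values at $0,1,\dots,np$ can be prescribed freely. The interpolation argument of Section 3.2 then gives the lower bound $np+1$.

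In space, Lemma 3 applies with $O(np)$ parameters and $O(n)$ polynomials of degree $O(p)$. This gives the upper bound.

For the lower bound, let $k_0$ and $n_0$ be the largest powers of two with $3k_0\le p$ and $2n_0-1\le n$. Then $k_0$ is even. Apply Lemma 7 with $C=K$ and $k=k_0n_0\ge\max(2,np/24)$. Split the numbers $y_u$ into $n_0$ consecutive groups of size $k_0$. Enclose the groups in the interiors of disjoint closed intervals, with the first unbounded to the left and the last unbounded to the right.

On each interval use the curve (5) built from its own group, and join consecutive arcs by segments. This uses $2n_0-1$ pieces. Since $k_0$ is even, the $x$-coordinates of both ends of each segment tend to $+\infty$ with $\theta$. So the segments eventually miss every ball $w+K$, and the proof of Theorem 8 applies. □

By Section 2.1, a planar trajectory with a known radius can be learned from $\Theta(\frac1{\varepsilon^2}(np+\log\frac1\delta))$ samples, so the factor $\log n$ can be removed. If the altitude also varies and $p\ge6$, the term $np$ must be replaced by $np\log(np)$. If the radius is unknown and the affected region has the shape given by Theorem 5, no finite sample suffices, even for a single planar parabola.

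## 5 Conclusion & Discussion

For a plane graph and a known radius, inflation in any norm changes the VC dimension by at most a constant factor. Neither assumption can be dropped. Allowing $|R|$ radii can raise the VC dimension to $\log|R|$, and passing to three dimensions costs at least a factor of order $\log p$ in every norm.

**Remaining questions.** Theorem 5 does not apply to the Euclidean disk itself. For the disk, our results give $\Theta(p)$ whenever $|R|\le2^{O(p)}$, but only $O(p\log p)$ when all radii are allowed. Our constructions in space use very steep polynomials, and we do not know whether the logarithmic factor survives bounds on slope and curvature.

## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer, 2006.

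[3] G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. "VC-Dimension of Distance-Ball Classifiers in Geometric Machine Learning". arXiv:2611.13337 (2026).

[4] G. E. Collins. "Quantifier elimination for real closed fields by cylindrical algebraic decomposition". In: *Automata Theory and Formal Languages*. Springer, 1975.

[5] M. Csikós, N. H. Mustafa, and A. Kupavskii. "Tight Lower Bounds on the VC-dimension of Geometric Set Systems". In: *J. Machine Learning Research* 20 (2019).

[6] D. Cullina, A. N. Bhagoji, and P. Mittal. "PAC-learning in the presence of adversaries". In: *NeurIPS*. 2018.

[7] A. Driemel, A. Nusser, J. M. Phillips, and I. Psarros. "The VC dimension of metric balls under Fréchet and Hausdorff distances". In: *Disc. & Comp. Geom.* 66 (2021).

[8] L. van den Dries. *Tame Topology and O-minimal Structures*, Chapter 5. Cambridge University Press, 1998. For $\mathbb R_{\rm an}$, see "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results". In: *Bull. Amer. Math. Soc.* 15 (1986).

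[9] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, and A. Shlimovich. "Strategic PAC Learnability via Geometric Definability". arXiv:2605.13426 (2026).

[10] P. W. Goldberg and M. R. Jerrum. "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers". In: *Machine Learning* 18 (1995).

[11] O. Montasser, S. Hanneke, and N. Srebro. "VC Classes are Adversarially Robustly Learnable, but Only Improperly". In: *COLT*. 2019.

[12] M. Naszódi and S. Taschuk. "On the transversal number and VC-dimension of families of positive homothets of a convex body". In: *Discrete Mathematics* 310 (2010).

[13] J. Pach and G. Tardos. "Tight lower bounds for the size of epsilon-nets". In: *J. Amer. Math. Soc.* 26 (2013).

[14] R. Pollack and M.-F. Roy. "On the number of cells defined by a set of polynomials". In: *C. R. Acad. Sci. Paris* 316 (1993).

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. 2nd ed. Cambridge University Press, 2014.

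[16] A. Watkins and J. M. Phillips. "Using Existential Theory of the Reals to Bound VC Dimension". In: *CCCG*. 2022.

## A Additional Implications

**Polygonal norms.** Every polygonal norm gives finite VC dimension, but the bound must depend on the number of sides.

**Theorem 11** *Fix $p\ge2$ and allow all radii. Among planar norms whose unit ball is a polygon with at most $m\ge4$ sides, the largest VC dimension of inflated polynomials of degree $p$ is $\Theta(\log m)$.*

**Proof.** Lemma 3 gives the upper bound $O(p\log(pm))$.

For the lower bound, return to the proof of Theorem 5. The minima in (3) are attained at the $\nu2^\nu$ slopes $s=s_j+\beta r_S/\kappa$. Replace $K$ by the intersection of the strips $|y-sx|\le h(s)$ over these slopes. This is a symmetric polygon that contains $K$ and has at most $\nu2^{\nu+1}$ sides. Its support function is at least $h$, with equality at the chosen slopes. So (3) is unchanged, and the same $\nu$ points are shattered. For large $m$ we may take $\nu=\lfloor\log m-\log\log m-1\rfloor$. □

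**Margins chosen after sampling.** The robust learning guarantees of [16] fix the perturbation radius in advance. For general norms this restriction is necessary. Let a parabola $P$ label the points strictly above it as positive. A positive example $w$ withstands all perturbations of size $r$ exactly when $w\notin E_P^-\oplus rK$.

Take the norm of Theorem 5, any infinite $R$, and the uniform distribution on $w_1,\dots,w_\nu$, all labeled positive. By (3), for every sample of at most $\nu/2$ points there are a parabola and a radius in $R$ with robust error 0 on the sample and at least $1/2$ on the distribution. Since $\nu$ is arbitrary, no distribution-free sample size gives a guarantee that holds for all parabolas and all radii in $R$ at once.
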